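\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\forkjoin}{fork{\text -}join}
\newcommand{\yi}{\gamma^{in}}
\newcommand{\yo}{\gamma^{out}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\Cmax}{C_{max}}
\newcommand{\Conf}{\boldsymbol{C}}
\newcommand{\up}[2]{\langle #1 \mid #2\rangle}

\title{Scheduling Fork-Join Task Graphs to Related Processors in Metric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling Fork-Join Task Graphs in Metric Networks}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Fork-join task graphs with communication delays have approximation schemes on identical processors and on related processors of bounded speed ratio. These schemes assume that a message takes equally long between any two distinct processors. We ask what remains when the network is heterogeneous too, so that a message of size $\gamma$ takes time $\gamma\, d(m,m')$ from processor $m$ to processor $m'$. We give a deterministic PTAS for any number of related processors of arbitrary speeds whenever $d$ is a metric, with no bound on its dimension or on the spread of its distances. Both symmetry and the triangle inequality are needed: with only one of them, there is no PTAS unless $\mathrm{P}=\mathrm{NP}$. For metrics, there is no EPTAS unless $\mathrm{FPT}=\mathrm{W}[1]$. Both lower bounds hold for equal speeds, and use distances of exponential spread. The second follows from a proof that makespan scheduling with inclusive processing sets is $\mathrm{W}[1]$-hard when parameterised by the makespan.
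\end{abstract}

\section{Introduction}

In a fork-join computation, a source task sends data to a number of independent branch tasks, and a sink task collects their results. A scheduler has to weigh the time saved by spreading the branch tasks over many processors against the time spent moving their data. Minimising the schedule length is strongly NP-hard, but there is an efficient polynomial time approximation scheme (EPTAS) for identical processors \cite{JSW}. Wang and Sinnen \cite{WS} extended it to processors of different speeds, with the ratio of the speeds as a parameter.

Their model makes the processors heterogeneous and keeps the network homogeneous. In a parallel system, however, a message may pass through shared memory, over a bus to an accelerator, or between racks, at very different rates. Scheduling heuristics have long allowed a separate transfer rate for each pair of processors \cite{HEFT}. This suggests the question studied here: \emph{on which networks does fork-join scheduling still have an approximation scheme?}

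We show that it has one on all metric networks, for arbitrary processor speeds. Under standard complexity assumptions, neither symmetry nor the triangle inequality can be dropped, and the scheme cannot be made efficient. The reason that metrics matter lies in the shape of the task graph. A branch task depends on only two distances of its processor, the one from the source and the one to the sink. If the two vary independently, they can encode a problem with no PTAS. In a metric, the smaller one determines the larger up to a constant factor, once the source and sink are placed.

This leaves two unbounded scales, speed and distance, with no relation between them. The usual way to handle a wide range of speeds is to let a fast processor absorb the rounding errors of much slower ones. That fails here even if the fast processor is nearby. It may be running one long task, and a tiny task with a narrow window in the middle of the schedule then has no place on it. We let errors be absorbed only by faster processors that have a suitable slot in their own schedule. The permitted rounding thus depends on the unknown solution, and the main work is to show that a dynamic program can still follow it with polynomially many states.

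Section \ref{sec:problem} sets up the model and lists the results, and section \ref{sec:related} discusses earlier work. The approximation scheme is developed in section \ref{sec:ptas}. The lower bounds follow in section \ref{sec:hard}.

\section{Problem Definition} \label{sec:problem}

We use the model of \cite{WS} and add a network to it. All input numbers are rationals written in binary, and logarithms are to base 2.

\subsection{Task Graph}

There is a source task, a sink task, and a non-empty set $J$ of branch tasks. The source and sink have processing costs $p_{src},p_{sink}\geq0$. A branch task $j$ has processing cost $p_j>0$. It receives a message of size $\yi_j\geq0$ from the source and sends one of size $\yo_j\geq0$ to the sink.

\subsection{System Model}

The set $M$ of processors is part of the input. Processor $m$ has speed $s_m>0$ and needs time $p_j/s_m$ for task $j$. A \emph{network} is a function $d\colon M^2\to\mathbb{Q}_{\geq0}$ with $d(m,m)=0$. A message of size $\gamma$ from $m$ to $m'$ takes time $\gamma\,d(m,m')$. As in \cite{WS}, messages neither occupy processors nor contend with each other.

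The network is \emph{metric} if $d$ is symmetric and satisfies the triangle inequality. Distinct processors may be at distance zero. Examples are:
\begin{itemize}
\item the model of \cite{WS}, where $d(m,m')=1$ for $m\neq m'$;
\item its grouped processors, where $d$ is $0$ within a group and $1$ between groups;
\item processors with bandwidths $b_m$, where $d(m,m')=1/\min(b_m,b_{m'})$ for $m\neq m'$;
\item store-and-forward routing on shortest paths in a connected undirected graph.
\end{itemize}

\subsection{Schedule}

A schedule gives every task one processor and a start time. Tasks run without preemption, one at a time on each processor, and only after their incoming messages have arrived. The objective $\Cmax$ is the finish time of the sink. The processors $m_{src}$ and $m_{sink}$ of the source and sink are chosen by the scheduler.

\subsection{Release Times and Delivery Times}

Suppose that $m_{src}$ and $m_{sink}$ are given, and put
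\[
\alpha_m=d(m_{src},m),\qquad \beta_m=d(m,m_{sink}).
\]
Measured from the end of the source, task $j$ on processor $m$ has release time $r_{jm}=\yi_j\alpha_m$ and delivery time $q_{jm}=\yo_j\beta_m$. We call these its \emph{delays}. If $m$ runs $j_1,\dots,j_h$ in this order and as early as possible, the last of their results reaches the sink at time
\begin{equation} \label{eq:length}
\max_{1\leq a\leq b\leq h}\Big(r_{j_am}+\sum_{i=a}^{b}\frac{p_{j_i}}{s_m}+q_{j_bm}\Big).
\end{equation}
This is the \emph{length} of the sequence. The \emph{branch problem} is to allocate and order $J$, for given $\alpha$ and $\beta$, so as to minimise the greatest length. Adding $p_{src}/s_{m_{src}}+p_{sink}/s_{m_{sink}}$ gives $\Cmax$.

\subsection{Source and Sink Allocation}

\begin{proposition} \label{prop:branch}
A $\rho$-approximate fork-join schedule can be obtained from $\rho$-approximate solutions of $|M|^2$ branch problems. If the network is metric, each of these comes with a number $\Delta\geq0$ such that
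\begin{equation} \label{eq:metric}
|\alpha_m-\beta_m|\leq\Delta\leq\alpha_m+\beta_m\qquad\forall m\in M.
\end{equation}
\end{proposition}

\begin{proof}
Try all pairs $(m_{src},m_{sink})$ and keep the best schedule. Adding the non-negative execution times of the source and sink preserves the ratio. In a metric, (\ref{eq:metric}) holds with $\Delta=d(m_{src},m_{sink})$. \qed
\end{proof}

Table \ref{tab:summary} lists our results in three-field notation \cite{GLLR}, where $Q$ stands for related processors and $P$ for equal speeds.

\begin{table}[ht]
\centering
\caption{Summary of results} \label{tab:summary}
\begin{tabular}{|l|l|l|c|}
\hline
Problem & Network & Result & Section\\ \hline\hline
$Q|\forkjoin,c_{ij}|\Cmax$ & metric & PTAS & \ref{sec:main}\\
 & any, if all $\yo_j=0$ & PTAS & \ref{sec:other}\\
 & any & $(3+\epsilon)$-approx. & \ref{sec:other}\\ \hline
$P|\forkjoin,c_{ij}|\Cmax$ & symmetry only & no PTAS$^{*}$ & \ref{sec:apx}\\
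 & triangle inequality only & no PTAS$^{*}$ & \ref{sec:apx}\\
 & metric & no EPTAS$^{\dagger}$ & \ref{sec:w1}\\ \hline
\end{tabular}

\smallskip
$^{*}$unless $\mathrm{P}=\mathrm{NP}$\qquad $^{\dagger}$unless $\mathrm{FPT}=\mathrm{W}[1]$
\end{table}

\section{Related work} \label{sec:related}

The closest results are the two fork-join schemes for homogeneous networks \cite{JSW,WS}. For independent tasks, Hall and Shmoys \cite{HaS} gave a PTAS for identical processors with release and delivery times. Without delays, related processors have a PTAS \cite{HoS} and an EPTAS \cite{Jansen}. For general task graphs with unit tasks, Rajaraman, Stalfa and Yang \cite{RSY} gave polylogarithmic asymptotic approximations under additive task and processor delays, and named metric delays as an open direction.

Widely spread distances can forbid processors to a task, which connects our problem to processing set restrictions. If every task is allowed on a prefix of the processors, the sets are called \emph{inclusive}. For equal speeds this case has a PTAS \cite{OLL}, also with release times \cite{LW}. Epstein and Levin \cite{EL} treated a special case of it on related processors. They and Schwarz \cite{Schwarz} also gave a PTAS for the more general tree-hierarchical sets at equal speeds, where Schwarz left the existence of an EPTAS open. Lemma \ref{lem:w1} answers this negatively, unless $\mathrm{FPT}=\mathrm{W}[1]$. Maack and Jansen \cite{MJ} ruled out a PTAS when the sets are intervals, and we use their result in section \ref{sec:apx}. Two unbounded scales also occur for processing time matrices of rank two, for which Bhaskara et al.\ \cite{BKTW} gave a quasi-polynomial scheme.

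Several of our tools are borrowed. Dual approximation, configurations and the bundling of small tasks are standard \cite{HoS,HaS,JSW}. We use Knowlton's buddy allocation \cite{Knowlton} and the greedy packing of divisible sizes \cite{CGJ}. Describing logarithmically many size classes with logarithmically many bits in total is an idea found in the work of Chekuri and Khanna \cite{CK}. Simulating restrictions by exponentially spread coefficients is familiar from low rank scheduling \cite{BKTW,MJ}.

\section{Polynomial Time Approximation Scheme} \label{sec:ptas}

Consider a branch problem that satisfies (\ref{eq:metric}), and a target length $T$. We will either find a schedule of length $(1+\mO(\epsilon))T$ or show that none of length at most $T$ exists. The steps are as follows.

\begin{itemize}
\item Give every processor and task an \emph{exponent} for its speed or cost, and a \emph{level} for its distance or reach. Everything else is rounded to a constant number of possibilities.
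\item Replace the schedule on each processor by a configuration of slots, whose capacities are powers of two.
\item Write an ILP for the numbers of configurations up to each level. It may overstate these numbers, by amounts that much faster processors with the same configuration can make up.
\item Show that the ILP has a solution in which each level is described by a logarithmic number of bits, and find one by dynamic programming.
\end{itemize}

Let $1/\epsilon\geq4$ be an even integer. A \emph{constant} is a number bounded by a function of $\epsilon$, and $\mO_\epsilon$ hides such factors. We scale costs and message sizes so that $T=1$. We also assume that all $\alpha_m,\beta_m,\yi_j,\yo_j$ are positive, which is arranged in the proof of theorem \ref{thm:ptas}.

\subsection{Simplified Instance}

Round each cost down to $\mu_j2^{x_j}$ and each speed up to $\nu_m2^{e_m}$, the nearest such numbers with $\mu_j,\nu_m\in\{1,1+\epsilon,\dots,2-\epsilon\}$ and integers $x_j,e_m$. These integers are the \emph{exponents}, and $2^{x_j}$ is the \emph{weight} of task $j$.

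The \emph{level} of processor $m$ is $y_m=\lfloor\log\min(\alpha_m,\beta_m)\rfloor$. Write
\[
\min(\alpha_m,\beta_m)=\phi\,2^{y_m},\qquad \max(\alpha_m,\beta_m)=\theta\max(2^{y_m},\Delta).
\]
Then $1\leq\phi<2$. By (\ref{eq:metric}), the larger distance is at least $\max(2^{y_m},\Delta/2)$ and less than $2\cdot2^{y_m}+\Delta$, so $1/2\leq\theta<3$. This is our only use of (\ref{eq:metric}).

Round $\phi$ and $\theta$ down to multiples of $\epsilon$. The \emph{kind} $\kappa$ of $m$ records these two values, $\nu_m$, and whether $\alpha_m\leq\beta_m$. There is a constant number of kinds. For $t\geq0$, let
\[
\big(\alpha_\kappa(t),\beta_\kappa(t)\big)=\big(\phi t,\ \theta\max(t,\Delta)\big)
\]
if the kind has $\alpha_m\leq\beta_m$, and exchange the two entries otherwise. Both functions are non-decreasing with slope at most 3. Moreover
\[
\alpha_\kappa(2^{y_m})\leq\alpha_m\leq(1+2\epsilon)\,\alpha_\kappa(2^{y_m}),
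\]
and the same holds for $\beta$.

The \emph{level} of task $j$ is the largest integer $\ell_j$ with $\max(\yi_j,\yo_j)\,2^{\ell_j}\leq1$. Let $H=\lceil\log(3/\epsilon)\rceil$. Put $t_{j,o}=2^{\ell_j-o}$ for $0\leq o<H$, and $t_{j,H}=0$. For every kind $\kappa$ and every $o\in\{0,\dots,H\}$, define
\[
r_j(\kappa,o)=\epsilon\big\lfloor\yi_j\alpha_\kappa(t_{j,o})/\epsilon\big\rfloor,\qquad
q_j(\kappa,o)=\epsilon\big\lfloor\yo_j\beta_\kappa(t_{j,o})/\epsilon\big\rfloor,
\]
where values above 1 are replaced by $\infty$. These values are non-increasing in $o$. The \emph{class} $c$ of $j$ consists of $\mu_j$ and the two tables $r_j,q_j$, which we then also denote by $\mu_c,r_c,q_c$. There is a constant number of classes.

The \emph{simplified instance} has the rounded costs and speeds. If $y_m>\ell_j$, the delays of $j$ on $m$ are infinite. Otherwise $j$ has \emph{offset} $o=\min(H,\ell_j-y_m)$ on $m$, and its delays are $r_j(\kappa,o)$ and $q_j(\kappa,o)$, where $\kappa$ is the kind of $m$. Lengths are still given by (\ref{eq:length}).

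\begin{lemma} \label{lem:simplify}
A schedule of length at most $1$ in the original instance has length at most $1$ in the simplified instance. A schedule of finite length $\Lambda$ in the simplified instance has length at most $(1+\epsilon)^2\Lambda+10\epsilon$ in the original instance.
\end{lemma}

\begin{proof}
If a schedule of length at most 1 puts $j$ on $m$, then
\[
\max(\yi_j,\yo_j)\,2^{y_m}\leq\max(r_{jm},q_{jm})\leq1,
\]
so $y_m\leq\ell_j$. As $t_{j,o}\leq2^{y_m}$, the simplified delays are at most the original ones. Execution times do not increase either.

Conversely, let $j$ have offset $o$ and finite simplified release time $r\leq1$ on $m$. Either $t_{j,o}=2^{y_m}$, or $t_{j,o}=0$ and $2^{y_m}\leq2^{\ell_j-H}$. In both cases
\[
\yi_j\big(\alpha_\kappa(2^{y_m})-\alpha_\kappa(t_{j,o})\big)\leq3\cdot2^{-H}\leq\epsilon .
\]
Hence $r_{jm}\leq(1+2\epsilon)(r+2\epsilon)\leq r+5\epsilon$, and likewise for delivery times. Undoing the rounding multiplies execution times by at most $(1+\epsilon)^2$. Now apply (\ref{eq:length}). \qed
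\end{proof}

\subsection{Configurations}

Let $L$ be the number of pairs $(c,o)$ of a class and an offset, and let $I=\lceil\log(2L/\epsilon)\rceil$. A \emph{slot} is a triple $(c,o,i)$ with $i\in\{0,\dots,I\}$. On a processor $m$ of kind $\kappa$, it behaves like a task with execution time $(\mu_c/\nu_m)2^{-i}$ and delays $r_c(\kappa,o)$ and $q_c(\kappa,o)$. These values depend on $m$ only through $\kappa$. We say that the slot has class $c$, level $y_m+o$, exponent $e_m-i$ and capacity $2^{e_m-i}$.

A \emph{configuration} for $\kappa$ is a multiset of slots, possibly empty, that can be ordered into a sequence of length at most $1+\epsilon$. Every slot takes time more than $2^{-I-1}$, so a configuration has fewer than $2^{I+2}$ slots. Let $\Conf_\kappa$ be the set of configurations for $\kappa$, and let $\Conf$ be the disjoint union of these sets. Its size $K=|\Conf|$ is a constant.

A slot \emph{admits} task $j$ if it has the class of $j$ and level at most $\ell_j$. A \emph{$\lambda$-packing} gives each processor a configuration for its kind and puts each task in a slot that admits it, so that the weight in each slot is at most $\lambda$ times its capacity.

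\begin{lemma} \label{lem:packing}
If the simplified instance has a schedule of length at most $1$, there is a $1$-packing. A $(1+\epsilon)$-packing gives a schedule of length at most $(1+\epsilon)^2$ for the simplified instance.
\end{lemma}

\begin{proof}
Consider the sequence on processor $m$. Every task in it has $x_j\leq e_m$, since its execution time is at most 1 and $\mu_j/\nu_m>1/2$. A task of class $c$ and offset $o$ with $e_m-x_j\leq I$ is replaced by the slot $(c,o,e_m-x_j)$, which holds it exactly.

The remaining tasks are lighter than $\omega=2^{e_m-I}$. For each pair $(c,o)$, go through those with this class and offset in sequence order, keeping their running weight $P$. Replace a task by the slot $(c,o,I)$ if it increases $\lceil P/\omega\rceil$, and delete it otherwise. The new slots admit all these tasks and have enough capacity in total. As the weights are powers of two below $\omega$, filling the slots in order of non-increasing weight packs them all.

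In a contiguous part of the sequence over which the running weight goes from $P$ to $P'$, we create $\lceil P'/\omega\rceil-\lceil P/\omega\rceil<(P'-P)/\omega+1$ slots. Summed over all pairs $(c,o)$, the execution time of that part grows by at most $L\cdot2\cdot2^{-I}\leq\epsilon$. Each slot has the delays of the task it replaced. By (\ref{eq:length}), the slots form a configuration.

For the second statement, order the slots of each configuration with length at most $1+\epsilon$, and replace each slot by its tasks. A task in slot $(c,o,i)$ has offset at least $o$, so its delays are at most those of the slot. Together the tasks take at most $1+\epsilon$ times the execution time of the slot. Apply (\ref{eq:length}) again. \qed
\end{proof}

Only the choice of configurations is difficult.

\begin{lemma} \label{lem:greedy}
Given a configuration for each processor, a $(1+\epsilon)$-packing that uses them can be found in polynomial time if one exists.
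\end{lemma}

\begin{proof}
Take the tasks by non-increasing weight. Put each in a slot of highest level among those that admit it and still have room for it.

Suppose some packing agrees with this rule on the tasks before $j$, and puts $j$ in slot $B$. Then the rule has a candidate for $j$. Say it chooses $A\neq B$. The later tasks in $A$ have weights that are powers of two and at most $2^{x_j}$. So either they weigh less than $2^{x_j}$ in total, or a subset weighs exactly $2^{x_j}$. Exchange all of them, or that subset, with $j$. No slot overflows, and $B$ admits the moved tasks because its level is at most that of $A$. The packing now agrees with the rule on $j$ as well. \qed
\end{proof}

\subsection{The ILP}

The definition of a packing is unaffected if all levels, or all exponents, are shifted by the same integer. We may therefore assume that the levels of all processors, tasks and possible slots lie in $\{1,\dots,Y\}$, and their exponents in $\{1,\dots,X\}$. Both $X$ and $Y$ are polynomial in the input size.

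All counts are cumulative in the level. Let $n_{\kappa,x}(\ell)$ be the number of processors of kind $\kappa$, exponent $x$ and level at most $\ell$. Let $V_{c,x}(\ell)$ be the number of tasks of class $c$, exponent $x$ and level at most $\ell$. For $1\leq x\leq X$ and $1\leq\ell\leq Y$, there are three families of variables, intended as upper estimates of the following numbers.

\begin{itemize}
\item $z_{C,x}(\ell)$ for $C\in\Conf$: the processors of exponent $x$ and level at most $\ell$ that have configuration $C$.
\item $w_{E,x}(\ell)$ for $\emptyset\neq E\subseteq\Conf_\kappa$: the processors of kind $\kappa$, exponent $x$ and level at most $\ell$ whose configuration is \emph{not} in $E$.
\item $f_{c,x}(\ell)$: the pieces of slot capacity of size $2^x$ that are halved to serve tasks of class $c$ and level at most $\ell$.
\end{itemize}

Variables with $x>X$ or $\ell<1$ are read as zero. The numbers of slots promised by $z$ are
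\begin{equation} \label{eq:slots}
S_{c,x}(\ell)=\sum_{C\in\Conf}\ \sum_{(c,o,i)\in C}z_{C,x+i}(\ell-o),\qquad
A_{c,x}(\ell)=\sum_{x'\geq x}S_{c,x'}(\ell),
\end{equation}
where the inner sum runs over the slots of class $c$ in $C$, with multiplicity. Let $D=\lceil\log(20K/\epsilon)\rceil$. The constraints, for all values of the indices, are
\begin{gather}
\text{each variable is a non-negative integer, non-decreasing in }\ell, \label{eq:mono}\\
0\leq w_{E,x}(\ell)+\sum_{C\in E}z_{C,x}(\ell)-n_{\kappa,x}(\ell)\leq8\sum_{C\in E}z_{C,x+D}(\ell), \label{eq:procs}\\
S_{c,x}(\ell)+2A_{c,x+D}(\ell)+2f_{c,x+1}(\ell)-f_{c,x}(\ell)\geq V_{c,x}(\ell). \label{eq:tasks}
\end{gather}

Constraint (\ref{eq:procs}) counts processors and (\ref{eq:tasks}) provides room for the tasks. In both, the terms with index $x+D$ are a tolerance paid for by much larger slots. Different configurations can have very different tolerances. The variables $w_E$ prevent a large tolerance of one configuration from hiding a shortage of processors for another.

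\begin{lemma} \label{lem:sound}
A $(1+\epsilon)$-packing can be computed in polynomial time from any solution of (\ref{eq:mono})--(\ref{eq:tasks}).
\end{lemma}

\begin{proof}
\emph{Choosing configurations.} Fix $\kappa$ and $x$, and omit them from the notation. Put $u_C(\ell)=8z_{C,x+D}(\ell)$ and
\[
\underline z_C(\ell)=\max\Big(0,\ \max_{\ell'\leq\ell}\big(z_C(\ell')-Ku_C(\ell')\big)\Big).
\]
We claim that $\sum_{C\in\Conf_\kappa}\underline z_C(\ell)\leq n(\ell)$ for every $\ell$.

Let $C_1,\dots,C_h$ be the configurations with $\underline z_C(\ell)>0$, numbered so that their maxima are attained at levels $\ell_1\leq\dots\leq\ell_h$. Put $\ell_{h+1}=\ell$, $E_i=\{C_i,\dots,C_h\}$ and $U=\sum_iu_{C_i}(\ell_i)$. For $E_{h+1}=\emptyset$ put $w_\emptyset=n$, which is consistent with (\ref{eq:mono}) and (\ref{eq:procs}). By monotonicity, $\sum_{C\in E_i}u_C(\ell_i)\leq U$. At level $\ell_i$, subtract the lower bound in (\ref{eq:procs}) for $E_{i+1}$ from the upper bound for $E_i$. This gives
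\[
z_{C_i}(\ell_i)\leq w_{E_{i+1}}(\ell_i)-w_{E_i}(\ell_i)+U\leq w_{E_{i+1}}(\ell_{i+1})-w_{E_i}(\ell_i)+U.
\]
The sum over $i$ telescopes to $\sum_iz_{C_i}(\ell_i)\leq n(\ell)+KU$, which is the claim.

For $\ell=1,\dots,Y$, we can therefore give each configuration $C$ to $\underline z_C(\ell)-\underline z_C(\ell-1)$ still unassigned processors of level at most $\ell$. Processors left over receive the empty configuration. Do this for all $\kappa$ and $x$, and let $z'$ and $S'$ be the actual counts of configurations and slots. Then
\[
z_{C,x}(\ell)\leq z'_{C,x}(\ell)+8Kz_{C,x+D}(\ell).
\]
Iterating this inequality and substituting in (\ref{eq:slots}) yields
\begin{equation} \label{eq:virtual}
S_{c,x}(\ell)\leq\sum_{t\geq0}(8K)^t\,S'_{c,x+tD}(\ell).
\end{equation}

\emph{Dividing slots into blocks.} A \emph{block} of exponent $x$ is a piece of capacity of size $2^x$, with the class and level of its slot. Give each actual slot of exponent $x$ a set of $(8K)^t$ blocks of exponent $x-tD$, for every $t\geq0$. For each of these blocks, of exponent $x'$ say, add two more blocks of every exponent at most $x'-D$. Blocks of exponent below 1 are ignored. The blocks of the slot have total size at most
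\[
2^x\,\frac{1+4\cdot2^{-D}}{1-8K\,2^{-D}}\leq2^x\,\frac{1+\epsilon/5}{1-2\epsilon/5}\leq(1+\epsilon)2^x.
\]
Let $B_{c,x}(\ell)$ count the blocks of class $c$, exponent $x$ and level at most $\ell$. By (\ref{eq:virtual}), $B_{c,x}(\ell)\geq S_{c,x}(\ell)+2A_{c,x+D}(\ell)$.

\emph{Placing tasks.} For each class $c$, run rounds $\ell=1,\dots,Y$. In round $\ell$, the blocks of level $\ell$ become free. Then, for $x=X,\dots,1$, halve $f_{c,x}(\ell)-f_{c,x}(\ell-1)$ free blocks of exponent $x$, and give one free block of exponent $x$ to each task of exponent $x$ and level $\ell$. Within a round, all new blocks of exponent $x$ appear before any is used. The number left free afterwards is
\[
B_{c,x}(\ell)+2f_{c,x+1}(\ell)-f_{c,x}(\ell)-V_{c,x}(\ell),
\]
which is non-negative by (\ref{eq:tasks}). So we never run out of blocks, and a $(1+\epsilon)$-packing with the chosen configurations exists. Lemma \ref{lem:greedy} finds one without constructing the blocks. \qed
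\end{proof}

\subsection{Solutions with Short Descriptions} \label{sec:short}

The ILP does not have constant dimension, so we need more structure to solve it. Assume in this subsection that a 1-packing exists. We derive a particular solution from it.

Let $z^*$, $w^*$, $S^*$ and $A^*$ be the exact counts in the packing. To define $f^*$, run buddy allocation \cite{Knowlton} in every slot, serving its tasks by non-decreasing level. The slot starts as one free block. For a task of exponent $x$, take the smallest free block of exponent at least $x$ and halve it repeatedly, always continuing with one half, until a block of exponent $x$ is obtained. The free blocks of a slot always have distinct exponents. A suitable block therefore exists, as distinct smaller powers of two add up to less than $2^x$.

Let $f^*_{c,x}(\ell)$ count the blocks of exponent $x$ that are halved for tasks of class $c$ and level at most $\ell$. Once these tasks are served, the slots of level at most $\ell$ contain $S^*_{c,x}(\ell)+2f^*_{c,x+1}(\ell)-f^*_{c,x}(\ell)-V_{c,x}(\ell)$ free blocks of class $c$ and exponent $x$. Each slot has at most one of them, so
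\begin{equation} \label{eq:buddy}
0\leq S^*_{c,x}(\ell)+2f^*_{c,x+1}(\ell)-f^*_{c,x}(\ell)-V_{c,x}(\ell)\leq A^*_{c,x}(\ell).
\end{equation}
A task halves at most one block of each exponent. Hence all starred quantities are at most $N=|J|+2^{I+2}|M|$.

For integers $a,b\geq0$, let $G$ be the least of $1,2,4,\dots$ that exceeds $b$, and put
\[
\up{a}{b}=G\lfloor a/G\rfloor+G-1.
\]
This sets the lowest $\log G$ bits of $a$ to one. It is non-decreasing in both arguments, and
\begin{equation} \label{eq:up}
\max(a,b)\leq\up{a}{b}\leq a+2b.
\end{equation}
Define, by downward induction on $x$ in the first line,
\begin{align*}
z_{C,x}(\ell)&=\up{z^*_{C,x}(\ell)}{2z_{C,x+D}(\ell)},\\
w_{E,x}(\ell)&=\up{w^*_{E,x}(\ell)}{2\textstyle\sum_{C\in E}z_{C,x+D}(\ell)},\\
f_{c,x}(\ell)&=\up{f^*_{c,x}(\ell)}{A_{c,x+D}(\ell)},
\end{align*}
where $S$ and $A$ are obtained from $z$ by (\ref{eq:slots}).

\begin{lemma} \label{lem:complete}
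These values satisfy (\ref{eq:mono})--(\ref{eq:tasks}).
\end{lemma}

\begin{proof}
The starred quantities are non-decreasing in $\ell$ and the rounding is monotone, which gives (\ref{eq:mono}). We have $w^*_{E,x}+\sum_{C\in E}z^*_{C,x}=n_{\kappa,x}$. By (\ref{eq:up}), rounding adds between $0$ and $4\sum_{C\in E}z_{C,x+D}$ to each of the two terms on the left, which gives (\ref{eq:procs}). Finally, $S\geq S^*$ and $f^*_{c,x}\leq f_{c,x}\leq f^*_{c,x}+2A_{c,x+D}$, so (\ref{eq:tasks}) follows from the left inequality of (\ref{eq:buddy}). \qed
\end{proof}

By (\ref{eq:up}), $z_{C,x}\leq N+4z_{C,x+D}$, so all these values have polynomially many bits. Call the vector of all variables with argument $\ell$ the \emph{layer} $\ell$. A layer can be compressed because the magnitude at one exponent sets the precision at a lower one, so that the numbers of significant bits telescope.

\begin{lemma} \label{lem:short}
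There is a polynomial time decoder, independent of the packing, that takes the instance, a level $\ell$ and a bit string, with the following property. For every $\ell$, some string of $\mO_\epsilon(\log(NX))$ bits is decoded to layer $\ell$ of the above solution.
\end{lemma}

\begin{proof}
We omit the argument $\ell$. We use two facts about $\up{a}{b}$ when $b$ is known and $0\leq a\leq N$.
\begin{itemize}
\item[(i)] If $b\geq N$, then $\up{a}{b}=G-1$ is known.
\item[(ii)] If $a$ lies in a known interval of length $\lambda$, then $\up{a}{b}$ lies in a known arithmetic progression with at most $\lambda/(b+1)+2$ terms.
\end{itemize}

\emph{The variables $z$.} Call $x$ \emph{active} for $C$ if $z_{C,x}>0$ and $2z_{C,x+D}<N$. By (\ref{eq:up}),
\begin{equation} \label{eq:double}
z_{C,x}\geq2z_{C,x+D}.
\end{equation}
Go down through one residue class of exponents modulo $D$. There are three stretches, each possibly empty. First come exponents with value zero. Then come at most $\log N+1$ active exponents. After these, each value follows from the previous one by (i).

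Record where the active stretch begins and ends. For each active $x$, record $a_x=\lfloor z^*_{C,x}/G\rfloor$, where $G$ is the power of two used in rounding $z^*_{C,x}$. This determines $z_{C,x}$, and
\[
z_{C,x}+1=(a_x+1)G\geq(a_x+1)(z_{C,x+D}+1).
\]
The last active value is at most $N+4z_{C,x+D}<3N$. Hence $\prod_x(a_x+1)\leq3N$. Writing each $a_x$ in a self-delimiting code of $\mO(1+\log(a_x+1))$ bits, we use $\mO(\log(NX))$ bits for the residue class.

Do this for all $K$ configurations, all $D$ residue classes, and the levels $\ell-H,\dots,\ell$. The decoder then knows every $z_{C,x}$, $S_{c,x}$ and $A_{c,x}$ at level $\ell$.

\emph{The variables $w$.} Fix $E$ and $x$, and let $b=2\sum_{C\in E}z_{C,x+D}$. By (\ref{eq:up}), the number $w^*_{E,x}=n_{\kappa,x}-\sum_{C\in E}z^*_{C,x}$ lies in a known interval of length $2b$. By (ii), two bits determine $w_{E,x}$.

These bits are needed only if $x$ is active for some $C\in E$. Otherwise either $b\geq N$ and (i) applies, or $z_{C,x}=0$ for all $C\in E$, in which case $b=0$ and $w_{E,x}=n_{\kappa,x}$. In total we use $\mO(2^KKD\log N)$ bits.

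\emph{The variables $f$.} Fix $c$, omit it from the notation, and go down through the exponents. If $A_x=0$, then $f^*_x=f_x=0$. If $A_{x+D}\geq N$, then (i) applies. The remaining exponents form an interval $Z$, since $A_x$ is non-increasing in $x$. From (\ref{eq:slots}) and (\ref{eq:double}) we get $A_x\geq2A_{x+D}$, so $|Z|\leq D(\log N+2)$.

Let $x\in Z$. The value $f_{x+1}$ is already known, and by (\ref{eq:up}),
\[
f_{x+1}-2A_{x+D}\leq f^*_{x+1}\leq f_{x+1}.
\]
By (\ref{eq:buddy}) and $0\leq S^*_x\leq A^*_x$,
\[
|f^*_x-(2f^*_{x+1}-V_x)|\leq A^*_x\leq\min(A_x,N).
\]
So $f^*_x$ lies in a known interval of length $4A_{x+D}+2\min(A_x,N)$. Put $\hat A_x=\min(A_x,N)+1$, which is non-increasing in $x$, and note that $\hat A_{x+D}=A_{x+D}+1$. By (ii), the number of candidates for $f_x$ is at most
\[
6+2\hat A_x/\hat A_{x+D}\leq8\hat A_x/\hat A_{x+D}.
\]
Record the index of the right one. The product of $\hat A_x/\hat A_{x+D}$ over $x\in Z$ telescopes to at most $(N+1)^D$. The indices therefore take at most $4|Z|+D\log(N+1)$ bits for each class. \qed
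\end{proof}

\subsection{PTAS for $Q|\forkjoin,c_{ij}|\Cmax$ in Metric Networks} \label{sec:main}

\begin{theorem} \label{thm:ptas}
There is a deterministic PTAS for scheduling fork-join task graphs to any number of related processors in a metric network. More generally, there is one for every branch problem that satisfies (\ref{eq:metric}).
\end{theorem}

\begin{proof}
By proposition \ref{prop:branch}, the second statement implies the first. The number $T_0=\max_jp_j/\max_ms_m$ is a positive lower bound on the optimum $OPT$. Add the same small positive rational to all $\alpha_m,\beta_m,\yi_j,\yo_j$, so that no delay grows by more than $\epsilon T_0$. This makes them positive and preserves (\ref{eq:metric}). The optimum grows by a factor of at most $1+2\epsilon$, and no schedule becomes shorter.

To test a target $T$, set up the ILP. For each level, run the decoder of lemma \ref{lem:short} on all strings up to the stated length, and discard runs that fail or exceed its time bound. This gives $(NX)^{\mO_\epsilon(1)}$ candidates for each layer. Every constraint involves only layers among $\ell-H,\dots,\ell$, for some $\ell$. A dynamic program over the levels, whose state is the last $H$ chosen layers, thus decides in polynomial time whether candidates can be combined into a solution.

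If a schedule of length at most $T$ exists, they can, by lemmas \ref{lem:simplify}, \ref{lem:packing}, \ref{lem:complete} and \ref{lem:short}. Whenever they can, lemmas \ref{lem:sound}, \ref{lem:packing} and \ref{lem:simplify} produce a schedule of length at most $((1+\epsilon)^4+10\epsilon)T$.

Test $T=T_0(1+\epsilon)^i$ for $i=0,1,\dots$ until the first success. This takes polynomially many tests, and the result has length at most
\[
(1+2\epsilon)(1+\epsilon)\big((1+\epsilon)^4+10\epsilon\big)\,OPT=(1+\mO(\epsilon))\,OPT.
\]
Rescaling $\epsilon$ completes the proof. \qed
\end{proof}

The degree of the polynomial grows very quickly with $1/\epsilon$, and the scheme is not meant to be practical. Theorem \ref{thm:noeptas} shows that some growth is unavoidable unless $\mathrm{FPT}=\mathrm{W}[1]$.

\subsection{Other Networks and Processing Sets} \label{sec:other}

\begin{corollary} \label{cor:other}
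There is a PTAS for the makespan on related processors in each of the following cases:
\begin{itemize}
\item[(a)] fork-join graphs in an arbitrary network, if all $\yo_j$ or all $\yi_j$ are zero;
\item[(b)] independent tasks with release times and inclusive processing sets.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), one of $\alpha$ and $\beta$ is irrelevant. Set it equal to the other and take $\Delta=0$.

In (b), let the processors be $1,\dots,h$, and let task $j$ have release time $r_j$ and be allowed on $1,\dots,b_j$. Let $T_0$ be as above, and let $U=\max_jr_j+\sum_jp_j/s_1\geq OPT$. With $R=5U/(\epsilon T_0)$, set
\[
\alpha_i=\Delta=1,\qquad\beta_i=R^{i-h},\qquad\yi_j=r_j,\qquad\yo_j=\epsilon T_0R^{h-b_j}.
\]
Then (\ref{eq:metric}) holds. Delivery takes at most $\epsilon T_0$ from an allowed processor and at least $5U$ from any other. A $(1+\epsilon)$-approximate solution has length at most $(1+\epsilon)^2OPT<5U$, so it uses only allowed processors. \qed
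\end{proof}

With no assumption at all, the rounding of Lenstra, Shmoys and Tardos \cite{LST} gives a constant ratio. Given unrelated processors, a set of allowed task--processor pairs and a target $T$, it either finds an allowed allocation with loads at most $2T$ or shows that none has loads at most $T$.

\begin{proposition}
$Q|\forkjoin,c_{ij}|\Cmax$ has a polynomial time $(3+\epsilon)$-approximation in arbitrary networks.
\end{proposition}

\begin{proof}
For a branch problem and a target $T$, apply the rounding to the pairs with $r_{jm}+q_{jm}\leq T$. Order each processor by non-decreasing release time. Every term in (\ref{eq:length}) is then at most $r_{j_bm}+2T+q_{j_bm}\leq3T$. Search for $T$ as before and use proposition \ref{prop:branch}. \qed
\end{proof}

\section{Lower Bounds for Equal Speeds} \label{sec:hard}

Throughout this section all speeds are 1 and $p_{src}=p_{sink}=0$. The distances are exponentially large, but have polynomially many bits.

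\subsection{No PTAS for $P|\forkjoin,c_{ij}|\Cmax$ in Non-Metric Networks} \label{sec:apx}

The reduction of Maack and Jansen \cite[proof of theorem 1]{MJ} shows that the following problem is NP-hard for some fixed integer $T$. We are given machines $1,\dots,h$ and jobs of positive integer sizes with total $hT$, where job $j$ is allowed on the machines $a_j,\dots,b_j$. The question is whether there is an allowed allocation with all loads equal to $T$.

\begin{theorem} \label{thm:apx}
Unless $\mathrm{P}=\mathrm{NP}$, the problem $P|\forkjoin,c_{ij}|\Cmax$ has no PTAS in symmetric networks, and no PTAS in networks that satisfy the directed triangle inequality.
\end{theorem}

\begin{proof}
Take an instance as above, where we may assume $h\geq3$. Let $R=4(T+1)$ and $\Omega=R^{4h}$. The processors are $1,\dots,h$ and two more, $m^-$ and $m^+$. Put
\[
d_1(m^-,i)=R^i,\qquad d_1(i,m^+)=R^{3h-i},\qquad d_1(m^-,m^+)=1,
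\]
and $d_1=\Omega$ for all other ordered pairs of distinct processors. The only two-step routes that avoid distance $\Omega$ lead from $m^-$ to $m^+$, so $d_1$ satisfies the triangle inequality. The network $d_2(m,m')=\min(d_1(m,m'),d_1(m',m))$ is symmetric, and $d_2\leq d_1$.

Each job $j$ becomes a branch task of the same size, with
\[
\yi_j=R^{-b_j}/4,\qquad\yo_j=R^{a_j-3h}/4.
\]
Add two tasks $j^-$ and $j^+$ of cost $T$, with $(\yi,\yo)$ equal to $(T+1,0)$ and $(0,T+1)$ respectively.

Suppose the source is on $m^-$ and the sink on $m^+$. Then job $j$ has delays $R^{i-b_j}/4$ and $R^{a_j-i}/4$ on processor $i$. Both are at most $1/4$ if $a_j\leq i\leq b_j$, and otherwise one is at least $T+1$. Placing $j^-$ on $m^-$ and $j^+$ on $m^+$, a yes-instance thus has a schedule of length at most $T+1/2$ under $d_1$, and hence also under $d_2$.

Conversely, take a schedule shorter than $T+1$ under either network. It is then valid under $d_2$. Loads are integers with total $(h+2)T$, so all equal $T$. Task $j^-$ must be on $m_{src}$ and $j^+$ on $m_{sink}$, so these processors are distinct and hold no other branch task. Each of the other $h$ processors holds a job. As both messages of a job take time at least $T+1$ over distance $\Omega$, these $h$ processors are closer than $\Omega$ to both $m_{src}$ and $m_{sink}$.

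A numbered processor has only two others that close, so $\{m_{src},m_{sink}\}=\{m^-,m^+\}$. If $m_{src}=m^+$, a job $j$ on processor $i$ is released at $R^{3h-i-b_j}/4\geq T+1$. Hence $m_{src}=m^-$, and every job is within its interval. An approximation ratio below $(T+1)/(T+1/2)$ would therefore decide the instance. \qed
\end{proof}

By corollary \ref{cor:other}(a), this hardness needs communication in both the fork and the join.

\subsection{No EPTAS for $P|\forkjoin,c_{ij}|\Cmax$ in Metric Networks} \label{sec:w1}

We first treat inclusive processing sets. There are identical machines $1,\dots,h$, and job $j$ has a positive integer size and a \emph{threshold} $b_j$. It is allowed on machines $1,\dots,b_j$.

\begin{lemma} \label{lem:w1}
Deciding whether there is an allowed allocation with loads at most $T$ is $\mathrm{W}[1]$-hard when parameterised by the integer $T$.
\end{lemma}

\begin{proof}
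Deciding whether items fit into $k$ bins of capacity $B$ is $\mathrm{W}[1]$-hard with parameter $k$, even if all numbers are written in unary \cite{JKMS}. Add unit items until the total size is $kB$, and let $n$ be the resulting number of items. Then add $(k-1)n$ items of size zero. If the items fit, they now fit with exactly $n$ in each bin.

\emph{Machines.} An item of size $a$ becomes a \emph{run} of $2a+2$ consecutive machines. Each machine has a \emph{role} $(u,v)$. The roles in a run are $(0,1)$, then $a$ repetitions of $(1,2),(2,1)$, then $(1,0)$. The value $v$ of a machine thus equals the value $u$ of the next machine in its run. In total there are $h=2kB+2kn$ machines.

\emph{Small jobs.} There are $2k+4$ types of small jobs: a \emph{marker} for each of the four roles, and a \emph{link} $[u,g]$ for each $u\in\{1,2\}$ and bin $g$. Machine $i$ of role $(u,v)$ contributes the marker of its role and, if $u\neq0$, one link $[u,g]$ for every $g$. These jobs have threshold $i$.

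Number the types $t=1,\dots,2k+4$, and give type $t$ the size $W+(k+2)^t$, where $W=(k+2)^{2k+5}$. A multiset of at most $k+1$ small jobs has total size below $(k+2)W$. No other multiset of small jobs has the same total, because it would also have at most $k+1$ members, and the digits in base $k+2$ then give the multiplicities. Let $T=2(k+2)W$, which depends only on $k$.

\emph{Big jobs.} The \emph{recipe} for role $(u,v)$ and bin $g$ consists of
\begin{itemize}
\item the marker of $(u,v)$;
\item the links $[u,g']$ for all $g'\neq g$, if $u\neq0$;
\item the link $[v,g]$, if $v\neq0$.
\end{itemize}
It has at most $k+1$ members. A big job for this role and bin has threshold $h$, and its size is $T$ minus the total size of the recipe, which exceeds $T/2$. For each bin, create $n$ big jobs for each of the roles $(0,1)$ and $(1,0)$, and $B$ for each of $(1,2)$ and $(2,1)$.

There are $h$ big jobs. Their recipes together require one marker per machine of each role, $k(B+n)$ copies of each link $[1,g]$, and $kB$ copies of each link $[2,g]$. These are exactly the small jobs supplied. The total size of all jobs is therefore $hT$.

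\emph{From bins to machines.} Suppose the items fit, with $n$ in each bin. Consider a machine of role $(u,v)$ whose item is in bin $g$. Give it a big job for $(u,v)$ and $g$, its own marker, its own links other than $[u,g]$, and, if $v\neq0$, the link $[v,g]$ of the next machine. This places every job, respects all thresholds, and gives every machine load $T$.

\emph{From machines to bins.} Suppose an allowed allocation has loads at most $T$. Then every machine has load exactly $T$, and holds one big job together with its recipe. In particular it holds one marker. The markers contributed by machines $1,\dots,i$ lie on these machines, so by induction every machine holds its own. The big job on machine $i$ therefore has the role of $i$. Let $g_i$ be its bin.

Fix $u\in\{1,2\}$. The machines whose role contains $u$ form disjoint pairs $(i-1,i)$, where $i$ has first role entry $u$. Machine $i$ contributes one link $[u,g]$ for every $g$, and the pair holds $1+(k-1)=k$ links of this form. No other machines contribute or hold such links. The links contributed by the first $t$ pairs must lie on those pairs, so by induction each pair holds exactly its own. Machine $i-1$ holds $[u,g_{i-1}]$ and machine $i$ holds all but $[u,g_i]$. Hence $g_{i-1}=g_i$.

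All machines of a run thus name the same bin, and we put the item there. An item of size $a$ uses $a$ of the $B$ big jobs for role $(1,2)$ and this bin, so no bin overflows. \qed
\end{proof}

An EPTAS run with $\epsilon<1/T$ would solve this problem exactly in fixed-parameter time. So inclusive processing sets, and with them tree-hierarchical ones, have no EPTAS unless $\mathrm{FPT}=\mathrm{W}[1]$.

\begin{theorem} \label{thm:noeptas}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, the problem $P|\forkjoin,c_{ij}|\Cmax$ has no EPTAS in metric networks. This holds even if every message travels at the smaller of the bandwidths of its two processors, and all $\yo_j$ are zero.
\end{theorem}

\begin{proof}
Take an instance from lemma \ref{lem:w1}, and let $R=4(T+1)$. Processor $i$ has bandwidth $R^{-i}$, so $d(i,i')=R^{\max(i,i')}$ for $i\neq i'$. Job $j$ becomes a task of the same size with $\yi_j=R^{-b_j}/4$ and $\yo_j=0$. With the source on processor 1, an allowed allocation with loads at most $T$ gives a schedule of length at most $T+1/4$.

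Conversely, take a schedule shorter than $T+1$, with the source on processor $u$. All loads are at most $T$, and every task on a processor $i\neq u$ has $b_j\geq\max(i,u)$. Exchanging the branch tasks of processors $1$ and $u$ gives an allowed allocation.

With $\epsilon=1/(4T)$ we have $(1+\epsilon)(T+1/4)<T+1$. An EPTAS would therefore decide the instance in time $f(T)$ times a polynomial. \qed
\end{proof}

\section{Conclusion}

Fork-join scheduling on related processors keeps a PTAS when the homogeneous network is replaced by any metric. Under the usual complexity assumptions, the scheme cannot be made efficient, and it is lost if either symmetry or the triangle inequality is dropped. We have not determined the best dependence of the running time on $\epsilon$, nor the best constant ratio for arbitrary networks. Our lower bounds also leave open what happens when all positive distances are within a polynomial factor of each other.

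\end{document}
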